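\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Consistent Estimation of the Class Imbalance\\ Without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When several binary classifiers make independent errors, their accuracies can be recovered from unlabeled data once a single number, the class imbalance, is known. Jaffe, Nadler and Kluger estimate this number by maximizing a restricted likelihood. Their main theorem states that the estimate is consistent, and its proof goes through stochastic equicontinuity and uniform convergence. Are these tools needed? And how fast does the estimate converge? In this paper we give a short, self-contained proof, which uses only the inequality $\log x\le x-1$ and the first three moments of a $\pm1$ variable. It produces one deterministic bound, from which uniqueness of the population maximizer, consistency and an $\mathcal O_P(1/\sqrt n)$ error rate all follow.
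\end{abstract}

\section{Introduction}

Suppose that $m$ binary classifiers of unknown quality each label the same $n$ instances, and that the true labels are never revealed. In the model of \citet{DS}, the classifiers are independent given the true label. For this model, \citet{JNK}, henceforth JNK, showed that each guess $t$ of the class imbalance $b$ leads to explicit guesses of all the sensitivities and specificities. Substituting these into the log-likelihood leaves a function $\hat G(t)$ of one variable, called the restricted likelihood. Their Theorem~1 makes two claims: (i) the population version $G$ of this function is maximized at $b$; and (ii) the maximizer $\hat b_n$ of $\hat G$ tends to $b$ in probability. The estimator is still in use, for example in collider physics \citep{Alves}.

JNK derive (i) from Gibbs' inequality. For (ii) they establish pointwise convergence of $\hat G$, bound its derivative on a compact interval, and invoke the results of \citet{Newey} to get stochastic equicontinuity and then uniform convergence. Passing from there to the maximizers requires that $b$ be the \emph{only} maximizer of $G$. Gibbs' inequality alone does not give this, so a further identification step is needed, which their proof leaves out.

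In this paper we prove the theorem without studying the convergence of the function $\hat G$. A guess $t$ that scores at least as well as $b$ must fit the observed frequencies well, so its fitted distribution is close to the true one. Moreover, $t$ can be read off its fitted distribution by a fixed smooth formula. Hence $t$ is close to $b$.

Sec.~\ref{sec:moments} presents this formula, and Sec.~\ref{sec:main} the resulting bound on $|t-b|$. With exact population quantities the bound gives claim (i), including uniqueness. With sample quantities it gives claim (ii) and the $1/\sqrt n$ rate, which JNK prove for their tensor-based estimator but observe only empirically for this one. Sec.~\ref{sec:multi}, which is independent of the rest, treats their second theorem, on the multi-class case. Complete proofs are in the appendix, and none of them relies on a result from the works cited.

\paragraph{Related Work}
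We know of no proof of this theorem other than that of JNK. The two ingredients of ours are classical. The plan of showing that fitted cell probabilities converge, and then viewing the parameter as a continuous function of the distribution, is that of \citet{Rao57,Rao58} for multinomial maximum likelihood; see also \citet{BK}. The moment identities in Lemma~\ref{lem:mom} appear in \citet{Parisi} and in JNK. For these identities and the resulting formula for the squared imbalance, see also \citet[Eqs.~(2)--(3)]{ZS} and references therein. JNK use the third moment for their tensor method, but not in analyzing the likelihood.

Our contribution is to see that these two ingredients suffice for the restricted likelihood, although its family of distributions depends on the data, is truncated, and generally does not contain the true distribution. Likelihoods with plugged-in nuisance estimates were studied in general, under regularity conditions, by \citet{GS}. We do not need that theory.

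\section{Problem Setup}
\label{sec:setup}

Let $Y\in\{\pm1\}$ be the true label of a random instance, and let $\mathbf f=(f_1,\ldots,f_m)\in\{\pm1\}^m$ be its predicted labels. The class imbalance is $b=\mathbb E[Y]$, and classifier $i$ has sensitivity, specificity and balanced accuracy
\[
\psi_i=\Pr(f_i=1\mid Y=1),\quad \eta_i=\Pr(f_i=-1\mid Y=-1),\quad \pi_i=\tfrac12(\psi_i+\eta_i).
\]
Throughout, $|b|<1$ and $0<\psi_i,\eta_i<1$. We keep the standing assumptions of JNK, from their Sections 2--4:
\begin{itemize}
\item[(A1)] We observe $n$ i.i.d.\ copies of $\mathbf f$.
\item[(A2)] The predictions $f_1,\ldots,f_m$ are independent given $Y$.
\item[(A3)] More than half of the classifiers have $\pi_i>1/2$, and at least three have $\pi_i\ne1/2$.
\end{itemize}
For the analysis only, we number three classifiers with $\pi_i\neq1/2$ as $1,2,3$. JNK also ask that their balanced accuracies be distinct, which we do not need.

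For $t\in(-1,1)$ and any $\psi',\eta'\in\mathbb R^m$, define
\begin{equation}
M(\mathbf f\mid\psi',\eta',t)=\frac{1+t}{2}\prod_{i=1}^m\frac{1+f_i(2\psi_i'-1)}{2}+\frac{1-t}{2}\prod_{i=1}^m\frac{1+f_i(1-2\eta_i')}{2}.
\label{eq:M}
\end{equation}
These $2^m$ numbers always sum to one. By (A2), the distribution of $\mathbf f$ is $P=M(\cdot\mid\psi,\eta,b)$, and all its entries are positive. We write $\hat P$ for the empirical distribution of the observations and $\|\cdot\|$ for the Euclidean norm. Then $\hat P\to P$ almost surely, and
\begin{equation}
\mathbb E\|\hat P-P\|^2=\frac1n\sum_{\mathbf f}P(\mathbf f)\bigl(1-P(\mathbf f)\bigr)\le\frac1n.
\label{eq:freq}
\end{equation}

\section{Recovering $\psi$, $\eta$ and $b$ from three moments}
\label{sec:moments}

For a vector $Q$ indexed by $\{\pm1\}^m$, write $\mathbb E_Q[h]=\sum_{\mathbf f}Q(\mathbf f)h(\mathbf f)$. We use the following polynomials in $Q$:
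\begin{align*}
\mu_i&=\mathbb E_Q[f_i], & R_{ij}&=\mathbb E_Q[(f_i-\mu_i)(f_j-\mu_j)],\\
T&=\mathbb E_Q\Bigl[\,\prod_{i=1}^3(f_i-\mu_i)\Bigr], & D&=T^2+4R_{12}R_{13}R_{23}.
\end{align*}
The next lemma, proven in Appendix~\ref{app:mom}, evaluates them on the model. We shall apply it to fitted parameters as well as to the true ones.

\begin{lemma}
\label{lem:mom}
Let $Q=M(\cdot\mid\psi',\eta',t)$, $d_i=\psi_i'+\eta_i'-1$ and $d=d_1d_2d_3$. The moments of $Q$ satisfy, for $i\ne j$,
\begin{gather}
2\psi_i'-1=\mu_i+(1-t)d_i,\qquad 1-2\eta_i'=\mu_i-(1+t)d_i,\label{eq:first}\\
R_{ij}=(1-t^2)d_id_j,\qquad T=-2t(1-t^2)d,\qquad D=4(1-t^2)^2d^2.\label{eq:higher}
\end{gather}
In particular, $D>0$ if and only if $d\ne0$, and in that case
\begin{equation}
t=-\sign(d)\,T/\sqrt D.
\label{eq:read}
\end{equation}
\end{lemma}

Set $v_i=\sqrt{1-b^2}\,(2\pi_i-1)$. At the true parameters, the lemma gives $R_{ij}(P)=v_iv_j$ for $i\neq j$, and
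\begin{equation}
\psi_i=\tfrac12\Bigl(1+\mu_i(P)+v_i\sqrt{\tfrac{1-b}{1+b}}\Bigr),\qquad
\eta_i=\tfrac12\Bigl(1-\mu_i(P)+v_i\sqrt{\tfrac{1+b}{1-b}}\Bigr).
\label{eq:true}
\end{equation}

The method of JNK takes as input a consistent estimate $\hat{\mathbf v}$ of $\mathbf v$, for which they refer to the several constructions of \citet{Parisi}. Our theorem holds for every such input. For completeness we give one, based on the classical triad formula of one-factor analysis.

Let $\hat R=R(\hat P)$, choose distinct $i,j,k$ that maximize $|\hat R_{ij}\hat R_{ik}\hat R_{jk}|$, and put
\[
u_i=|\hat R_{ij}\hat R_{ik}/\hat R_{jk}|^{1/2},\qquad u_l=\hat R_{il}/u_i\quad(l\ne i).
\]
If the maximum is zero, put $\mathbf u=0$. Take $\hat{\mathbf v}=\mathbf u$ if more than half the entries of $\mathbf u$ are positive, and $\hat{\mathbf v}=-\mathbf u$ otherwise.

\begin{lemma}
\label{lem:v}
For $\hat P$ near $P$, this estimate satisfies $\|\hat{\mathbf v}-\mathbf v\|=O(\|\hat P-P\|)$. Thus it converges to $\mathbf v$ almost surely, with error $\mathcal O_P(1/\sqrt n)$.
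\end{lemma}

\section{Consistency of the restricted-likelihood estimate}
\label{sec:main}

\subsection{The estimator}

For a guess $t\in(-1,1)$, Eq.~\eqref{eq:true} suggests the values
\begin{equation}
x_i(t)=\tfrac12\Bigl(1+\mu_i(\hat P)+\hat v_i\sqrt{\tfrac{1-t}{1+t}}\Bigr),\qquad
y_i(t)=\tfrac12\Bigl(1-\mu_i(\hat P)+\hat v_i\sqrt{\tfrac{1+t}{1-t}}\Bigr)
\label{eq:guess}
\end{equation}
for $\psi_i$ and $\eta_i$. These may fall outside $[0,1]$. JNK define their estimator with the raw values, and in their proof restrict them using a known $\epsilon>0$ with $\epsilon<\psi_i,\eta_i<1-\epsilon$. To cover both versions, let $c$ be either the identity or truncation to $[\epsilon,1-\epsilon]$, applied entrywise. The fitted distribution and the restricted likelihood are
\begin{equation}
Q_t=M\bigl(\cdot\mid c(x(t)),c(y(t)),t\bigr),\qquad
\hat G(t)=\sum_{\mathbf f:\,\hat P(\mathbf f)>0}\hat P(\mathbf f)\log Q_t(\mathbf f),
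\label{eq:G}
\end{equation}
where $\log z=-\infty$ for $z\le0$. Thus $\hat G(t)$ is the average log-likelihood of the $n$ observations. Its population version $G(t)$ is given by the same formulas with $(\hat P,\hat{\mathbf v})=(P,\mathbf v)$. Given $\delta>0$ with $|b|\le1-\delta$, the estimate of JNK is
\begin{equation}
\hat b_n\in\argmax_{|t|\le1-\delta}\hat G(t).
\label{eq:bhat}
\end{equation}

\subsection{A deterministic bound}

The following theorem, proven in Appendix~\ref{app:main}, is our main result. Parts (a) and (b) contain Theorem~1 of JNK.

\begin{theorem}
\label{thm:main}
Under the assumptions of Sec.~\ref{sec:setup}, there are $r,C>0$, depending only on $(b,\psi,\eta)$, with the following property. Let $\hat P$ be any probability vector and $\hat{\mathbf v}$ any vector such that $e=\|\hat P-P\|+\|\hat{\mathbf v}-\mathbf v\|\le r$. Then for every $t\in(-1,1)$,
\begin{equation}
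\hat G(t)\ge\hat G(b)\quad\Longrightarrow\quad|t-b|\le Ce.
\label{eq:main}
\end{equation}
Consequently:
\begin{itemize}
\item[(a)] $b$ is the unique maximizer of $G$ on $(-1,1)$.
\item[(b)] If $\hat{\mathbf v}\to\mathbf v$ in probability, then $\hat b_n\to b$ in probability. The same holds for almost sure convergence.
\item[(c)] If $\hat{\mathbf v}=\mathbf v+\mathcal O_P(1/\sqrt n)$, then $\hat b_n=b+\mathcal O_P(1/\sqrt n)$.
\end{itemize}
\end{theorem}

Note that the constants involve neither $\epsilon$ nor $\delta$, and that the only property of $\hat b_n$ we use is $\hat G(\hat b_n)\ge\hat G(b)$. Hence the theorem also covers the variant that discards, rather than truncates, guesses whose values \eqref{eq:guess} leave $(\epsilon,1-\epsilon)$. Indeed, once $e$ is small the guess $t=b$ is not discarded.

Also note that part (a) needs three informative classifiers. Take $m=3$ with $\pi_1,\pi_2>1/2=\pi_3$, and $(\hat P,\hat{\mathbf v})=(P,\mathbf v)$. For $t$ near $b$ nothing is truncated, and by Lemma~\ref{lem:mom}, $Q_t$ has the same means and covariances as $P$, with $T=0$ for both. These moments determine a distribution on $\{\pm1\}^3$, so $G$ is constant near $b$. Some identification step, such as Eq.~\eqref{eq:read}, is therefore part of any complete proof.

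\section{The multi-class case}
\label{sec:multi}

Now let $Y$ and the $f_i$ take values in $\{1,\ldots,K\}$, where $K\ge3$, and keep assumption (A2). The parameters are the class probabilities $p_k>0$ and the confusion matrices $\psi^i_{kk'}=\Pr(f_i=k\mid Y=k')$. Each set of classes $\mathcal A$ defines binary classifiers $f_i^{\mathcal A}$, equal to $1$ if $f_i\in\mathcal A$ and to $-1$ otherwise. Theorem~2 of JNK states that the means and covariance matrices of these reductions do not, in general, determine the confusion matrices. We prove it in the following form.

\begin{theorem}
\label{thm:multi}
Suppose that all confusion matrices have positive entries, and that some classifier is not independent of $Y$. Then infinitely many sets of confusion matrices give, with the same class probabilities, the same joint distribution of every pair $(f_i,f_j)$. In particular, they give the same means and covariance matrix of $\{f_i^{\mathcal A}\}_{i=1}^m$ for every $\mathcal A$.
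\end{theorem}

The proof, in Appendix~\ref{app:multi}, is a single rotation. The idea is due to \citet{Chang}; see also \citet[Appendix~G]{AHK}. It replaces the case analysis of JNK. It also avoids expressing the covariances through the accuracies of the $f_i^{\mathcal A}$, a step that uses independence given the merged label, which (A2) does not imply.

\section{Summary and Discussion}

In this paper we derived the consistency of the restricted-likelihood estimator from one comparison, between a candidate value and the true class imbalance. The identification formula, needed in any case for uniqueness, also carries the sampling error over to the estimate. This removes the uniform convergence argument and gives the error rate at no extra cost.

As in JNK, the ensemble is fixed while $n$ grows. Our constants involve the smallest entry of $P$, and so they deteriorate exponentially with $m$. The true dependence of the error on the number of classifiers is not addressed here.

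\appendix

\section{The Moment Identities}
\label{app:mom}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Eqs.~\eqref{eq:first} and \eqref{eq:higher} are polynomial identities, so we may assume $\psi',\eta'\in[0,1]^m$. Then $Q$ is the law of predictions that are independent given a label $Y'\in\{\pm1\}$ of mean $t$. The conditional mean of $f_i$ equals $2\psi'_i-1$ at $Y'=1$ and $1-2\eta'_i$ at $Y'=-1$. It is thus affine in $Y'$ with slope $d_i$ and average $\mu_i$:
\[
\mathbb E[f_i-\mu_i\mid Y']=d_i(Y'-t).
\]
This is Eq.~\eqref{eq:first}. By conditional independence,
\[
R_{ij}=d_id_j\,\mathbb E(Y'-t)^2=(1-t^2)d_id_j,\qquad
T=d\,\mathbb E(Y'-t)^3=-2t(1-t^2)d.
\]
Hence $D=4t^2(1-t^2)^2d^2+4(1-t^2)^3d^2=4(1-t^2)^2d^2$. Dividing $T$ by $\sqrt D$ gives Eq.~\eqref{eq:read}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:v}]
At $\hat P=P$ the product being maximized is $(v_iv_jv_k)^2$, which is positive for the triple $(1,2,3)$. So for $\hat P$ near $P$, the chosen triple has $v_iv_jv_k\ne0$. For each of these finitely many triples, $\mathbf u$ is a smooth function of $\hat P$ near $P$, with value $\sign(v_i)\mathbf v$ at $P$. By (A3), more than half the entries of $\mathbf u$ then have the sign of $v_i$. Therefore $\hat{\mathbf v}=\sign(v_i)\mathbf u=\mathbf v+O(\|\hat P-P\|)$. The rate follows from Eq.~\eqref{eq:freq}.
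\end{proof}

\section{The Likelihood Comparison}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Below, $r$ is taken sufficiently small. Both $r$ and the constants in $O(\cdot)$ depend only on $(b,\psi,\eta)$, and never on $t$. Fix $t$ with $\hat G(t)\ge\hat G(b)$.

\medskip\noindent\emph{Step 1: $Q_t$ is close to $P$.}
By Eqs.~\eqref{eq:true} and \eqref{eq:guess}, $x(b)=\psi+O(e)$ and $y(b)=\eta+O(e)$. Applying $c$ cannot increase these errors, and $M$ is a polynomial, so $Q_b=P+O(e)$. Hence all entries of $\hat P$ and $Q_b$ are at least $\frac12\min_{\mathbf f}P(\mathbf f)>0$. It follows that $\hat G(t)\ge\hat G(b)>-\infty$, so $Q_t$ is also a positive probability vector.

For positive probability vectors $A$ and $B$, the inequality $\log z\le z-1$, applied at $z=\sqrt{B/A}$ and at $z=A/B$, gives the standard bounds
\[
\sum\bigl(\sqrt A-\sqrt B\bigr)^2\le\sum A\log\frac AB\le\sum\frac{(A-B)^2}{B}.
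\]
The left side is at least $\frac14\|A-B\|^2$, since $\sqrt A+\sqrt B\le2$. Therefore
\[
\tfrac14\|\hat P-Q_t\|^2\le\sum\hat P\log\frac{\hat P}{Q_t}\le\sum\hat P\log\frac{\hat P}{Q_b}\le\sum\frac{(\hat P-Q_b)^2}{Q_b}=O(e^2),
\]
where the middle inequality is the hypothesis $\hat G(t)\ge\hat G(b)$. Thus $Q_t=P+O(e)$.

\medskip\noindent\emph{Step 2: $t$ is close to $b$.}
Let $\Phi=-\sign(v_1v_2v_3)\,T/\sqrt D$. By Lemma~\ref{lem:mom}, $D(P)>0$ and $\Phi(P)=b$. Fix a closed ball around $P$ on which $D>0$. There $\Phi$ is smooth, hence Lipschitz. For small $r$, Step~1 places $Q_t$ in this ball, and $\hat v_i$ has the sign of $v_i$ for $i=1,2,3$.

We now apply Lemma~\ref{lem:mom} to $Q_t$. Since $1-c(z)=c(1-z)$, we have
\[
d_i=c\bigl(x_i(t)\bigr)-c\bigl(1-y_i(t)\bigr),\qquad\text{where}\quad x_i(t)-\bigl(1-y_i(t)\bigr)=\frac{\hat v_i}{\sqrt{1-t^2}}.
\]
As $c$ is nondecreasing, $d_i$ is zero or has the sign of $\hat v_i$. For $i=1,2,3$ it is not zero, because $D(Q_t)>0$. So $\sign(d)=\sign(v_1v_2v_3)$, and Eq.~\eqref{eq:read} yields
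\[
t=\Phi(Q_t)=\Phi(P)+O(e)=b+O(e).
\]
This proves Eq.~\eqref{eq:main}.

\medskip
Part (a) is the case $e=0$. For (b) and (c), take $t=\hat b_n$. Then $|\hat b_n-b|\le Ce$ whenever $e\le r$, and both claims follow from $\hat P\to P$ and Eq.~\eqref{eq:freq}.
\end{proof}

\section{Rotations in the Multi-Class Case}
\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $q=(\sqrt{p_1},\ldots,\sqrt{p_K})^\top$ and $S=\operatorname{diag}(q)$. For $i\ne j$, the joint distribution of $(f_i,f_j)$ is the matrix $(\psi^iS)(\psi^jS)^\top$. It is unchanged when every $\psi^i$ is replaced by $\tilde\psi^i=\psi^iSUS^{-1}$ with $U$ orthogonal. If $Uq=q$, then $\mathbf 1^\top\tilde\psi^i=q^\top US^{-1}=\mathbf 1^\top$. If $U$ is also near the identity, the entries of $\tilde\psi^i$ are positive, so it is a confusion matrix.

By assumption, some $\psi^i$ has a nonconstant row. The corresponding row of $\psi^iS$ has a nonzero component orthogonal to $q$. Since $K\ge3$, this component lies in a two-dimensional subspace of $q^\perp$. Rotations $U$ of that plane through distinct small angles fix $q$ and give distinct matrices $\tilde\psi^i$.
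\end{proof}

\end{document}
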